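# An Approximate Helly Theorem for Unions of Convex Sets and for Piercing by $k$ Points

Claude

*Autonomous unpublished manuscript*

**Abstract** An incomplete data item can be modeled by the convex set of its possible completions. Helly's theorem gives a local test for whether one point explains all the items. For $k\ge2$ points there is no such test, and more generally there is no Helly theorem for unions of $k$ convex sets. We show that the obstruction disappears when each convex set $K$ in the conclusion is enlarged to $K+\varepsilon(K-K)$. For all $d$, $k$ and $0<\varepsilon\le1$ there is an $N$ such that, in any finite family of unions of $k$ convex sets in $\mathbb R^d$, if every $N$ members have a common point, then all the enlarged members have a common point. We assume nothing about the shapes or sizes of the sets, or about the structure of their intersections. Our $N$ is doubly exponential, and this is unavoidable: for fixed $\varepsilon$ and $k\ge2(d+1)^2$, the least such $N$ satisfies $\log\log N=\Theta(d\log k)$. With the same enlargement, we deduce a Helly theorem for piercing arbitrary convex sets by $k$ points, and an intrinsic-dimension Helly theorem for meeting $\Delta$-dimensional convex sets in a Hilbert space by $k$ balls.

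**Keywords** Helly theorem · Unions of convex sets · Piercing · Centerpoint · Core set · Incomplete data · Approximation

## 1 Introduction

A data item whose features are missing, or known only within a range, determines a convex set of possible completions. Gao, Langberg and Schulman [10] proposed to analyze such data by seeking a small ball that meets all these sets. Distances between sets violate the triangle inequality, and they used Helly's theorem in its place: whether one ball suffices is decided, approximately, by a few of the items. They named the passage from one ball to several as the next step for the theory.

At that step Helly's theorem fails as well. Take a regular $(2s+1)$-gon, and let $K_j$ be the convex hull of the $s$ consecutive vertices that start at vertex $j$. Any $2s$ of these sets can be pierced by two vertices. However, $K_j$ and $K_{j+s}$ are disjoint for every $j$. Thus no point lies in more than $s$ sets, and two points cannot pierce them all. The same failure occurs for unions of convex sets, already on the line. Among the sets $[0,n]\setminus(j-1,j+1)$, $j=0,\dots,n$, every $n$ have a common point, but the whole family has none.

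Both examples are destroyed by making the sets slightly larger. We prove that this is true of every example. For a convex set $K$ and $\varepsilon\ge0$, define its *enlargement*
$$K^\varepsilon=K+\varepsilon(K-K).$$
This operation commutes with affine maps and multiplies the width in every direction by $1+2\varepsilon$, so a thin set remains thin. If $K$ is a convex body in $\mathbb R^d$, then $K^\varepsilon$ lies in the copy of $K$ scaled by $1+(d+1)\varepsilon$ about its centroid.

A *$k$-union* is a set $F=K_1\cup\dots\cup K_k$ given together with its convex *pieces* $K_i$. We put $F^\varepsilon=K_1^\varepsilon\cup\dots\cup K_k^\varepsilon$. Throughout, "every $N$ members" means every subfamily of at most $N$ members, logarithms are binary, and $c$ denotes an absolute constant.

**Theorem 1.1** (Helly theorem for unions) *For all $d,k\ge1$ and $0<\varepsilon\le1$ there is an integer $N$ with*
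$$\log N\le\big(c\,d^5k\log(2k)\log(2/\varepsilon)\big)^d\log(2k)$$
*and the following property. Let $\mathcal F$ be a finite family of $k$-unions in $\mathbb R^d$. If every $N$ members of $\mathcal F$ have a common point, then the sets $F^\varepsilon$, $F\in\mathcal F$, have a common point.*

**Theorem 1.2** (Piercing by $k$ points) *For all $d,k\ge1$ and $0<\varepsilon\le1$ there is an integer $N$ with $\log N\le(2kd\log(2/\varepsilon))^{ckd}$ and the following property. Let $\mathcal K$ be a finite family of convex sets in $\mathbb R^d$. If every $N$ members of $\mathcal K$ can be pierced by $k$ points, then all the sets $K^\varepsilon$, $K\in\mathcal K$, can be pierced by $k$ points.*

For any $\varepsilon>0$, let $H(d,k,\varepsilon)$ and $G(d,k,\varepsilon)$ be the least integers with the properties in Theorems 1.1 and 1.2, respectively. Both have doubly exponential growth, however large an enlargement is allowed.

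**Theorem 1.3** (Optimality) *For every $\Lambda>0$:*

*(a) $\log H(d,k,\Lambda)\ge\lfloor k/(d+1)\rfloor^{\lceil d/2\rceil}-1$;*

*(b) $\log G(2k,k,\Lambda)\ge2^{\lfloor(k-1)/2\rfloor}-1$.*

In particular, $\log\log H(d,k,\varepsilon)=\Theta(d\log k)$ for fixed $\varepsilon$ and $k\ge2(d+1)^2$. For fixed $d$ and $\varepsilon$, the order of $\log H$ lies between $k^{\lceil d/2\rceil}$ and $k^d\log^{d+1}k$. We do not determine the exact exponent, nor the growth of $G$ with $k$ in a fixed dimension.

Next we return to the setting of [10], where the sets have low dimension and the ambient space is arbitrary. Let $r_k(\mathcal L)$ be the infimum of the radii $r$ such that some $k$ balls of radius $r$ together meet every member of $\mathcal L$. Write $\mathcal L^\varepsilon=\{\ell^\varepsilon:\ell\in\mathcal L\}$.

**Theorem 1.4** (Intrinsic-dimension Helly theorem for $k$ balls) *Let $0<\varepsilon\le1$, and let $\mathcal L$ be a finite family of nonempty convex sets of dimension at most $\Delta$ in a Hilbert space. There is a subfamily $\mathcal L'$ of size at most $2^{2^{\mathrm{poly}(k,\Delta,1/\varepsilon)}}$ such that*
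$$r_k(\mathcal L^\varepsilon)\le(1+\varepsilon)\,r_k(\mathcal L').$$

The polygon example shows that for $\Delta=k=2$ one cannot replace $\mathcal L^\varepsilon$ by $\mathcal L$, even with a larger factor.

The main difficulty in Theorem 1.1 is that the pieces may have unrelated scales in different directions. Consider the planar sets
$$F_j=\{|x|\le4^{-j}\}\cup\{|y|\le4^j\},\qquad j=1,\dots,n. \tag{1}$$
The point $(4^{1-j},4^{j+1})$ lies in every $F_i$ with $i\ne j$, but not in $F_j^\varepsilon$ for any $\varepsilon\le1$. So no proper subfamily has the property that all its common points lie in all the enlarged sets. The desired point has to be constructed.

We construct it from a probability measure that gives almost full mass to every member of the family. There are two cases. If a single hyperplane meets the enlarged convex hulls of all the heavy subsets of some heavy set, we pass to this hyperplane and use induction on the dimension. Otherwise, we can move away from any hyperplane at a bounded loss of mass. This lets us build a sequence of heavy sets that converges rapidly in all directions at once, and its limit is the desired point.

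### 1.1 Related Work

The closest earlier result is due to Langberg and Schulman [15]. They introduced affine-invariant contraction and expansion of convex sets, and the idea of relaxing Helly's theorem in this manner is theirs. They proved that a family of unions of $k$ *fat* convex sets has a subfamily of bounded size whose contractions have their intersection inside the intersection of the whole family. Example (1) shows that a containment of this kind fails without fatness. Har-Peled [13] gave a related obstruction to core sets for covering by two slabs. Theorem 1.1 shows that the Helly statement itself needs no fatness.

Exact Helly theorems for unions go back to Grünbaum and Motzkin [12]. The theorems of Amenta [3], Alon and Kalai [1] and Matoušek [18] assume that the *intersections* of subfamilies are again unions of boundedly many convex sets. Without that assumption, the $(p,q)$-theorems [1, 2] give a bounded number of piercing points, but do not preserve the number in the hypothesis. There is no exact Helly theorem for piercing axis-parallel rectangles by four points [8], or translates of a symmetric hexagon by two points [14]. See [4] for a survey.

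Clustering of incomplete data has been studied for lines [11] and for axis-parallel flats [9, 16]. Those results do not cover general convex sets.

Several of our tools are borrowed. The minimax step that produces the measure follows Alon and Kleitman [2], and the sampling and reweighting follow Clarkson [7]. Our treatment of hyperplane transversals is modeled on [1]. Theorem 3.2 is akin to the same-type lemma [6] and to the rapidly growing sequences that Pór [20] obtains by Ramsey theory. The reduction of dimension in Sect. 6 combines the branching of [5] with the argument of [10, Theorem 5.3], credited there to Har-Peled.

### 1.2 Organization

Section 2 collects preliminaries. In Sect. 3 we derive Theorems 1.1 and 1.2 from a geometric statement, which is proved in Sect. 4. Theorems 1.3 and 1.4 are proved in Sects. 5 and 6. Section 7 gives an algorithm for Theorem 1.1. The proofs of three auxiliary lemmas appear in the Appendix.

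## 2 Preliminaries, Definitions, and Notation

A superscript on a convex set other than $\mathbb R$ denotes enlargement. Pieces may be empty, and $\emptyset^\varepsilon=\emptyset$. The set $K^\alpha$ is convex and is monotone in both $K$ and $\alpha$. Since $K^\alpha-K^\alpha=(1+2\alpha)(K-K)$, we have
$$(K^\alpha)^\beta=K^\gamma,\qquad\text{where }1+2\gamma=(1+2\alpha)(1+2\beta). \tag{2}$$
The *least point* of a nonempty compact set is its lexicographic minimum. A simplex may have any dimension from $0$ to $d$.

We use the minimax theorem for finite games and the following standard facts; see [19, Chaps. 8 and 10].

- The least point of a nonempty intersection of finitely many compact convex sets in $\mathbb R^d$ is the least point of the intersection of at most $d$ of them.
- For a range space of VC-dimension $D\ge1$ and any probability measure, some $O(D)$ elements meet every range of measure at least $1/2$. Such a set is called a $\frac12$-net.
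- In the same setting, a random sample whose size depends only on $D$ and $\eta$ estimates the measures of all ranges within $\eta$, with probability at least $2/3$.

**Lemma 2.1** *Let $0<\eta\le1/2$ and $N=\lceil c(d/\eta)\log(2kd/\eta)\rceil$. Let $\pi$ be a probability distribution on a finite family of $k$-unions in $\mathbb R^d$ with compact pieces. Draw $N$ members independently from $\pi$. The probability that they intersect and that their least common point $x$ satisfies $\pi\{F:x\notin F\}>\eta$ is at most $1/2$.*

**Lemma 2.2** *For every nonempty compact convex set $K\subset\mathbb R^d$ there is a simplex $\Sigma$ with $K\subseteq\Sigma\subseteq K+d(K-K)$.*

**Lemma 2.3** *Let $P_0,\dots,P_r$ be polytopes in $\mathbb R^d$, with $1\le r\le d$. Suppose that some points $p_i\in P_i$, $i=0,\dots,r$, are affinely dependent. Then one of the polytopes meets a flat spanned by at most $d$ vertices of the other polytopes.*

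## 3 Helly Theorem for Unions of Convex Sets

**Definition 3.1** Let $\mathcal Y_0\subseteq\dots\subseteq\mathcal Y_T$ be finite nonempty families of nonempty compact convex sets in $\mathbb R^d$. They form a *$\delta$-evasive chain of length $T$* if for every $t<T$, every $Y\in\mathcal Y_t$ and every hyperplane $h$, there is a set $Y'\in\mathcal Y_{t+1}$ with
$$Y'\subseteq Y\qquad\text{and}\qquad (Y')^\delta\cap h=\emptyset.$$

The following theorem is proved in Sect. 4.

**Theorem 3.2** *For $d,m\ge1$ and $0<\delta\le1$ there is an integer*
$$T(d,m,\delta)=O\big(md^3\log(2d)\log(2md)\log(2d/\delta)\big)$$
*with the following property. For every $\delta$-evasive chain in $\mathbb R^d$ of length $T\ge T(d,m,\delta)$, there are sets $Z_1,\dots,Z_m\in\mathcal Y_T$ and a point $q$ such that $q\in K^\delta$ for every convex set $K$ that meets $Z_j$ for at least $d+1$ indices $j$.*

Our induction starts with the convex hulls of subsets of a finite point set and passes to hyperplane sections of their enlargements. These sections need not be hulls of subsets of any one point set. They do, however, depend monotonically on the subset, and this is all we shall need.

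**Definition 3.3** Let $(\Omega,\mu)$ be a finite probability space. A *$\theta$-system* in a flat $E$ assigns a nonempty compact convex set $Y(S)\subseteq E$ to every $S\subseteq\Omega$ with $\mu(S)\ge\theta$, so that $Y(S)\subseteq Y(S')$ whenever $S\subseteq S'$.

Fix $d$, $k$ and $0<\varepsilon\le1$. Put $\delta=\varepsilon/(2d)$ and
$$T=\max_{1\le e\le d}T(e,ke+1,\delta)=O\big(d^5k\log(2k)\log(2/\varepsilon)\big).$$
For $e=0,\dots,d$, define $\theta_e$ and $\varepsilon_e$ by
$$\theta_e=(k+1)^{-(T+1)^e},\qquad 1+2\varepsilon_e=(1+2\delta)^e.$$
Since $(1+\varepsilon/d)^d\le1+2\varepsilon$, we have $\varepsilon_d\le\varepsilon$.

**Lemma 3.4** *Let $Y$ be a $\theta_e$-system in a flat $E$ of dimension $e\le d$. There is a point $q\in E$ with the following property. Whenever $\mu(S_1\cup\dots\cup S_k)\ge1-\theta_e$, some $i$ satisfies $\mu(S_i)\ge\theta_e$ and $q\in Y(S_i)^{\varepsilon_e}$.*

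*Proof* We use induction on $e$. If $e=0$, let $q$ be the only point of $E$. Some $S_i$ has measure at least $(1-\theta_0)/k=\theta_0$, and $Y(S_i)=\{q\}$.

Let $e\ge1$, and write $\theta=\theta_{e-1}$. Then $\theta_e=\theta^{T+1}$ and $\theta\le1/(k+1)$.

*Case 1: There are a set $A\subseteq\Omega$ with $\mu(A)\ge\theta^T$ and a hyperplane $h$ of $E$ that meets $Y(S)^\delta$ for every $S\subseteq A$ with $\mu(S)\ge\theta\mu(A)$.*

Give $A$ the conditional measure. Then $Y'(S)=Y(S)^\delta\cap h$ defines a $\theta$-system in $h$. Let $q$ be the point that the induction hypothesis provides for $Y'$.

Suppose that $\mu(S_1\cup\dots\cup S_k)\ge1-\theta^{T+1}$. The sets $S_i\cap A$ cover $A$ except for a set of conditional measure at most $\theta$. Hence some $i$ satisfies $\mu(S_i\cap A)\ge\theta\mu(A)\ge\theta_e$ and
$$q\in Y'(S_i\cap A)^{\varepsilon_{e-1}}\subseteq\big(Y(S_i)^\delta\big)^{\varepsilon_{e-1}}=Y(S_i)^{\varepsilon_e},$$
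where the equality is (2).

*Case 2: There are no such $A$ and $h$.*

Then the families $\mathcal Y_t=\{Y(A):\mu(A)\ge\theta^t\}$, $0\le t\le T$, form a $\delta$-evasive chain in $E$. Apply Theorem 3.2 with $m=ke+1$. We obtain a point $q$ and sets $Z_j=Y(B_j)$ with $\mu(B_j)\ge\theta^T$.

Suppose that $\mu(S_1\cup\dots\cup S_k)\ge1-\theta^{T+1}$. For each $j$ there is an $i$ with
$$\mu(S_i\cap B_j)\ge\theta^T(1-\theta)/k\ge\theta^{T+1}.$$
The set $Y(S_i\cap B_j)$ is therefore defined and nonempty, and it lies in both $Y(S_i)$ and $Z_j$. Since $m=ke+1$, the same $i$ occurs for $e+1$ indices $j$. For this $i$, Theorem 3.2 gives $q\in Y(S_i)^\delta\subseteq Y(S_i)^{\varepsilon_e}$. ∎

The lemma yields an analog of the centerpoint theorem.

**Theorem 3.5** *For every finitely supported probability measure $\mu$ on $\mathbb R^d$, there is a point $q$ that lies in $F^\varepsilon$ for every $k$-union $F$ with $\mu(F)\ge1-\theta_d$.*

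*Proof* Let $\Omega$ be the support of $\mu$, and apply Lemma 3.4 to $Y(S)=\operatorname{conv}S$. If $F$ has pieces $K_1,\dots,K_k$, take $S_i=\Omega\cap K_i$. For some $i$ we get $q\in(\operatorname{conv}S_i)^{\varepsilon_d}\subseteq K_i^\varepsilon$. ∎

*Proof of Theorem 1.1* Take $N$ from Lemma 2.1 with $\eta=\theta_d$. Then $\log N=O((T+1)^d\log(2k))$, which is the stated bound.

We may assume that all pieces are polytopes. Indeed, choose a common point for each intersecting subfamily of $\mathcal F$, and replace each piece by the convex hull of the chosen points that it contains. This preserves the hypothesis and can only shrink the enlargements.

Let $X$ be the finite set of least common points of nonempty intersecting subfamilies. Every $N$ members intersect. So, by Lemma 2.1, for every distribution $\pi$ on $\mathcal F$ some $x\in X$ satisfies $\pi\{F:x\notin F\}\le\theta_d$. By the minimax theorem there is a probability measure $\mu$ on $X$ with $\mu(F)\ge1-\theta_d$ for all $F\in\mathcal F$. Now apply Theorem 3.5. ∎

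*Proof of Theorem 1.2* Associate with $K\in\mathcal K$ the $k$-union
$$F_K=\bigcup_{i=1}^k\{(x_1,\dots,x_k)\in\mathbb R^{kd}:x_i\in K\}.$$
A point of $F_K$ is a $k$-tuple that pierces $K$, and $(F_K)^\varepsilon=F_{K^\varepsilon}$. Thus $G(d,k,\varepsilon)\le H(kd,k,\varepsilon)$. ∎

## 4 Evasive Chains

We now prove Theorem 3.2. Fix a $\delta$-evasive chain of length $T$ in $\mathbb R^d$. We call the passage from $Y$ to $Y'$ in Definition 3.1 a *step*. We first show that a few steps produce a random set that is unlikely to come near any prescribed hyperplane.

**Lemma 4.1** *For $\lambda\ge1$ and $0<\gamma<1$ there is an integer*
$$b=O\big(d^2\log(2d)\log(2d\lambda/\delta)\log(2/\gamma)\big)$$
*with the following property. Let $\mathcal H$ be any finite set of hyperplanes, let $t\le T-b$, and let $Y\in\mathcal Y_t$. There is a probability distribution on the sets $Y'\in\mathcal Y_{t+b}$ contained in $Y$ such that*
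$$\Pr\big[h\cap(Y')^\lambda\ne\emptyset\big]\le\gamma\qquad\text{for every }h\in\mathcal H.$$

*Proof* Put $\Lambda=\lambda+d+2d\lambda$ and $a=1+\lceil\log(\Lambda/\delta)\rceil$.

*Step I: Avoiding one hyperplane.* We claim that in at most $a$ steps we can pass to a subset whose $\Lambda$-enlargement misses a given hyperplane $\{f=0\}$, where $f$ is affine.

After one step, and a change of sign if necessary, the range of $f$ on the current set is an interval $[u,u+w]$ with $u>\delta w$. While the range has positive length, we may take a step that avoids the level set of $f$ through the midpoint of the range. By convexity, this at least halves the length. After at most $a-1$ such steps the length $w'$ satisfies $\Lambda w'\le\delta w<u$, and the minimum of $f$ is still at least $u$. This proves the claim.

*Step II: Avoiding most hyperplanes.* Consider the range space whose elements are hyperplanes and in which a range consists of the hyperplanes meeting a simplex. Any $n$ hyperplanes determine at most $(2n+1)^d$ sign vectors of points. The sign vectors of the vertices of a simplex determine which hyperplanes meet it. Hence a shattered set of size $n$ satisfies $2^n\le(2n+1)^{d(d+1)}$, and there are $\frac12$-nets of size $s=O(d^2\log(2d))$.

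Let $\pi$ be a distribution on $\mathcal H$, and let $\pi(Y)$ denote the probability that a hyperplane drawn from $\pi$ meets $Y^\lambda$. If $\pi(Y)>0$, take a $\frac12$-net for $\pi$ conditioned on meeting $Y^\lambda$. Apply Step I to its hyperplanes in turn. In at most $as$ steps we reach $Y'\subseteq Y$ such that $(Y')^\Lambda$ misses the whole net.

By Lemma 2.2 and (2), some simplex lies between $(Y')^\lambda$ and $(Y')^\Lambda$. It misses the net, so its range has conditional measure less than $1/2$. As $(Y')^\lambda\subseteq Y^\lambda$, we get $\pi(Y')\le\pi(Y)/2$. Repeating this, in at most $b=as\lceil\log(1/\gamma)\rceil$ steps we reach a set $Y'$ with $\pi(Y')\le\gamma$.

Such a set exists for every $\pi$, so the minimax theorem gives the required distribution. ∎

*Proof of Theorem 3.2* Put
$$\lambda=2d/\delta,\qquad\lambda'=\lambda+d+2d\lambda,\qquad\gamma=\big(2m(d+1)\big)^{-(d+1)}.$$
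For each $Y\in\mathcal Y_T$, use Lemma 2.2 to fix a simplex $\Sigma(Y)$ with $Y^\lambda\subseteq\Sigma(Y)\subseteq Y^{\lambda'}$. For each set of at most $d$ vertices of these simplices, choose a hyperplane containing it. Let $\mathcal H$ be the finite set of chosen hyperplanes. Let $b$ be given by Lemma 4.1 for $\lambda'$ and $\gamma$, and set $T(d,m,\delta)=mb$. This is of the stated order.

*Step I: Choosing the sets.* Take any $W_0\in\mathcal Y_0$. For $j=1,\dots,m$, draw two sets $Z_j,W_j\in\mathcal Y_{jb}$ independently from the distribution that Lemma 4.1 assigns to $W_{j-1}\in\mathcal Y_{(j-1)b}$. Both are contained in $W_{j-1}$. For each $j$ consider two bad events.

1. The simplex $\Sigma(Z_j)$ meets a flat spanned by at most $d$ vertices of the simplices $\Sigma(Z_i)$, $i\ne j$, and $\Sigma(W_1),\dots,\Sigma(W_m)$.
2. The simplex $\Sigma(W_j)$ meets a flat spanned by at most $d$ vertices of $\Sigma(Z_1),\dots,\Sigma(Z_j)$.

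No later choice depends on $Z_j$. So, conditioned on all the other sets, $Z_j$ still has the distribution assigned to $W_{j-1}$. The same is true of $W_j$ conditioned on $W_0,\dots,W_{j-1},Z_1,\dots,Z_j$.

Each event involves at most $(2m(d+1))^d$ flats. These are fixed by the conditioning, and each lies in a hyperplane of $\mathcal H$. The probability that some bad event occurs is therefore at most
$$2m\big(2m(d+1)\big)^d\gamma<1.$$
Fix an outcome with no bad event. By Lemma 2.3 it has the following property:

> (∗) If $1\le r\le d$ and $i_1<\dots<i_r$, then any $r+1$ points, one from each of $Z_{i_1},\dots,Z_{i_r},(W_{i_r})^\lambda$, are affinely independent.

Let $q$ be any point of $W_m$.

*Step II: Locating $q$.* Let $K$ be convex, let $i_1<\dots<i_{d+1}$, and let $p_r\in K\cap Z_{i_r}$ for $r=1,\dots,d+1$. The sets $W_j$ are nested, so for $1\le r\le d$,
$$p_{r+1},\dots,p_{d+1},q\in W_{i_r}. \tag{3}$$
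By (∗) with $r=d$, the points $p_1,\dots,p_{d+1}$ are affinely independent. We may therefore write
$$q=p_{d+1}+\sum_{r=1}^d\alpha_r(p_r-p_{r+1}).$$
Put $v_r=\sum_{j\le r}\alpha_j(p_j-p_{j+1})$, with $v_0=0$. Also put $D_r=W_{i_r}-W_{i_r}$ and $\rho_r=(1+1/\lambda)^{d-r}$. The sets $D_r$ are convex and symmetric about the origin, and $D_r\subseteq D_{r-1}$. We prove by downward induction on $r$ that
$$v_r\in\rho_rD_r\qquad\text{and}\qquad|\alpha_r|\le\rho_r/\lambda.$$

By (3), $v_d=q-p_{d+1}\in D_d$. Suppose that $v_r\in\rho_rD_r$. If $|\alpha_r|>\rho_r/\lambda$, consider the point
$$p_{r+1}+v_r/\alpha_r=p_r+v_{r-1}/\alpha_r.$$
The left-hand side lies in $(W_{i_r})^\lambda$, and the right-hand side lies in the affine hull of $p_1,\dots,p_r$. This contradicts (∗), so $|\alpha_r|\le\rho_r/\lambda$. If $r\ge2$, then $p_r-p_{r+1}\in D_{r-1}$ by (3), and hence
$$v_{r-1}=v_r-\alpha_r(p_r-p_{r+1})\in(\rho_r+\rho_r/\lambda)D_{r-1}=\rho_{r-1}D_{r-1}.$$
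This completes the induction.

It follows that
$$\sum_{r=1}^d|\alpha_r|\le(1+1/\lambda)^d-1\le2d/\lambda=\delta.$$
All the points $p_r$ lie in $K$, so $q\in K+\delta(K-K)$. ∎

## 5 Optimality

We prove Theorem 1.3 by constructing a system of *clauses* in real variables. A clause is a disjunction of *literals* $[x\in I]$, where $I$ is an interval. To enlarge a clause, we replace each $I$ by $I^\Lambda$. The enlarged clauses will force an assignment to spell out a long binary word, and will also forbid every such word. The purpose of the construction is to express "the word does not begin with $v$" with few literals.

**Lemma 5.1** *Let $\Lambda>0$, let $g\ge2$ and $u\ge1$ be integers, and put $m=g^u-1$. There is a finite system of clauses in $2u+1$ variables, each with at most $2u(g-1)+2$ literals, such that*

*(i) every $2^m-1$ clauses can be satisfied simultaneously;*

*(ii) the enlarged clauses cannot all be satisfied simultaneously.*

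*If $g=2$, no clause mentions a variable twice. For any $g$, properties (i) and (ii) persist when a certain three of the variables are identified.*

*Proof* *The intervals.* For each level $a\in\{0,\dots,u-1\}$ and sign $\sigma\in\{+,-\}$, we assign a nondegenerate closed interval $I_{a,\sigma}(v)$ to each binary word $v$ whose length is at most $m$ and is a multiple of $g^a$.

The empty word receives $[0,1]$. Let $v_1,v_2,\dots$ be the extensions of $v$ by $g^a$ letters, listed in lexicographic order if $\sigma=+$ and in the reverse order if $\sigma=-$. We require that $I_{a,\sigma}(v_i)\subseteq I_{a,\sigma}(v)$, and that
$$I_{a,\sigma}(v_i)^\Lambda\cap J_{a,\sigma}(v_i)^\Lambda=\emptyset,\qquad\text{where }J_{a,\sigma}(v_i)=\operatorname{conv}\bigcup_{j<i}I_{a,\sigma}(v_j). \tag{4}$$
To achieve this, place unit intervals one after another, each sufficiently far to the right of its predecessors, and map the configuration affinely into $I_{a,\sigma}(v)$.

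For $a=0$, condition (4) is the same for both signs. We use the same intervals for both and denote them by $I(v)$. Thus $I(v0)^\Lambda\cap I(v1)^\Lambda=\emptyset$.

*The clauses.* The variables are $x_{a,\sigma}$, for all $a$ and $\sigma$, and one further variable $z$.

Cut each word $v$ of length at most $m$ into consecutive *blocks* according to the base-$g$ expansion of its length, longest blocks first. There are at most $g-1$ blocks of each length $g^a$. Describe a block of length $g^a$ by the pair $(a,v')$, where $v'$ is the prefix of $v$ that ends with this block. Define
$$\Phi(v)=\bigvee_{\text{blocks }(a,v')\text{ of }v}\ \ \bigvee_{\sigma}\ \big[x_{a,\sigma}\in J_{a,\sigma}(v')\big].$$
For every word $w$ of length $m$, include the clause $\Phi(w)$. For every shorter word $v$, every letter $b\in\{0,1\}$ and every sign $\sigma$, include the clause
$$\Phi(v)\ \vee\ \big[z\in I(v\bar b)\big]\ \vee\ \big[x_{a,\sigma}\in I_{a,\sigma}(vb)\big], \tag{5}$$
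where $\bar b=1-b$ and $g^a$ is the length of the last block of $vb$.

The number of literals is as claimed. If $g=2$, then $v$ has at most one block of each length, and in (5) it has no block of length $2^a$. So no variable is repeated.

*Proof of (i).* Given a word $w$ of length $m$, put each variable in all the intervals that belong to prefixes of $w$. Here $x_{a,\sigma}$ uses the intervals $I_{a,\sigma}$ and $z$ uses the intervals $I$. This is possible because these intervals are nested.

Suppose that $v$ is not a prefix of $w$. Let $(a,v')$ be the first block in which they differ, and let $w'$ be the prefix of $w$ with the same length as $v'$. Then $v'$ and $w'$ are distinct extensions of one word by $g^a$ letters, and $w'$ precedes $v'$ for one sign $\sigma$. For this sign,
$$x_{a,\sigma}\in I_{a,\sigma}(w')\subseteq J_{a,\sigma}(v'),$$
so $\Phi(v)$ holds. If $v$ is a proper prefix of $w$, then one of the last two literals of (5) holds.

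The assignment thus satisfies every clause except possibly $\Phi(w)$. A collection of fewer than $2^m$ clauses omits some $\Phi(w)$, which proves (i).

*Proof of (ii).* Suppose that an assignment satisfies all the enlarged clauses. Say that it *follows* $v$ if $x_{a,\sigma}\in I_{a,\sigma}(v')^\Lambda$ for every block $(a,v')$ of $v$ and both signs. It follows the empty word. By (4), if it follows $v$, then it violates the enlargement of $\Phi(v)$.

Suppose that it follows a word $v$ of length less than $m$. Choose $b$ with $z\notin I(v\bar b)^\Lambda$. By (5), $x_{a,\sigma}\in I_{a,\sigma}(vb)^\Lambda$ for both signs. Every block of $vb$ other than the last is a block of $v$, so the assignment follows $vb$. It therefore follows some word $w$ of length $m$, and violates the enlargement of $\Phi(w)$. This is a contradiction.

Finally, $z$, $x_{0,+}$ and $x_{0,-}$ use the same intervals, so both arguments remain valid when these variables are identified. ∎

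*Proof of Theorem 1.3* (a) Put $u=\lceil d/2\rceil$ and $g=\lfloor k/(d+1)\rfloor$. If $g\le1$, there is nothing to prove. Otherwise apply Lemma 5.1 with the three variables identified. There are $2u-1\le d$ variables, and each clause has at most $2ug\le k$ literals. A literal defines a slab in $\mathbb R^d$, and the enlarged literal defines the enlarged slab. Hence $H(d,k,\Lambda)\ge2^{g^u-1}$.

(b) We may assume that $k\ge3$. Apply Lemma 5.1 with $g=2$ and $u=\lfloor(k-1)/2\rfloor$, and add an unused variable if necessary to have $k$ variables.

Write points of $\mathbb R^{2k}$ as pairs $(p,y)$ with $p,y\in\mathbb R^k$. Represent the value $t$ of the $i$th variable by the point $(e_i,te_i)$, where $e_i$ is the $i$th unit vector. These points form a line $\ell_i$, and the $k$ lines are pairwise disjoint. Represent each clause by the convex hull $K$ of its intervals, placed on their respective lines. Let $\mathcal K$ consist of these hulls and the $k$ lines. By (i), every $2^m-1$ members of $\mathcal K$ can be pierced by $k$ points.

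Suppose that $k$ points pierce all the $\Lambda$-enlargements. Since $\ell_i^\Lambda=\ell_i$, there is exactly one point on each line, and the points define an assignment. Consider a clause with hull $K$, and a piercing point $(e_i,te_i)\in K^\Lambda$.

The clause has a nonempty literal in the $i$th variable, since otherwise $p_i$ would vanish on $K^\Lambda$. Let $[\alpha,\beta]$ be its interval. The linear functions $y_i-\alpha p_i$ and $\beta p_i-y_i$ take values in $[0,\beta-\alpha]$ on $K$. They are therefore at least $-\Lambda(\beta-\alpha)$ on $K^\Lambda$, and so $t\in[\alpha,\beta]^\Lambda$. The assignment thus satisfies every enlarged clause, contrary to (ii). Hence $G(2k,k,\Lambda)\ge2^{2^u-1}$. ∎

## 6 Core Sets for $k$ Balls and Convex Sets of Dimension $\le\Delta$

*Proof of Theorem 1.4* Put
$$\beta=\varepsilon/4,\qquad\tau=k\lceil\beta^{-2}\rceil+1,\qquad D=\tau(\Delta+1),\qquad G=G(D,k,\beta),\qquad N=\tau G^\tau.$$
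By Theorem 1.2, $N$ satisfies the stated bound. Let $r$ be any number larger than $r_k(\mathcal L')$ for all subfamilies $\mathcal L'$ of size at most $N$. It suffices to show that $r_k(\mathcal L^\varepsilon)\le(1+\varepsilon)r$. Assume otherwise.

Let $B$ be the closed unit ball. For a flat $E$ of dimension at most $D$ and $\ell\in\mathcal L$, put $K_\ell=(\ell+(1+\beta)rB)\cap E$. Then
$$K_\ell^\beta\subseteq\ell^\beta+(1+2\beta)(1+\beta)rB\subseteq\ell^\varepsilon+(1+\varepsilon)rB.$$
By our assumption, the sets $K_\ell^\beta$ cannot be pierced by $k$ points. Theorem 1.2 therefore gives a subfamily $\mathcal L(E)$ of size at most $G$ whose sets $K_\ell$ cannot be pierced by $k$ points.

Build a tree of flats of depth $\tau$. Its root is an arbitrary single point. The children of a node $E$ are the affine hulls of $E\cup\ell$, for $\ell\in\mathcal L(E)$. All these flats have dimension at most $D$. Let $\mathcal L'$ be the union of the families $\mathcal L(E)$ over the internal nodes. Then $|\mathcal L'|\le N$, so there are points $x_1,\dots,x_k$ whose balls of radius $r$ meet all members of $\mathcal L'$.

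Now walk down the tree from the root. At a node $E$, let $P$ be the orthogonal projection onto $E$. For some $\ell\in\mathcal L(E)$, the set $K_\ell$ contains none of the points $Px_1,\dots,Px_k$. Select an index $i$ and a point $y\in\ell$ with $|x_i-y|\le r$. Move to the child $E'$ determined by $\ell$, and let $P'$ be the projection onto $E'$.

We have $|P'x_i-y|\le r$ and $|Px_i-y|>(1+\beta)r$, so $|P'x_i-Px_i|>\beta r$. By the Pythagorean theorem,
$$\operatorname{dist}(x_i,E')^2<\operatorname{dist}(x_i,E)^2-\beta^2r^2.$$
Moreover, $\operatorname{dist}(x_i,E')\le r$, because $y\in E'$.

Distances to the current flat never increase along the walk. After the first selection of $i$, the squared distance of $x_i$ is at most $r^2$, and each later selection lowers it by more than $\beta^2r^2$. So each index is selected at most $\lceil\beta^{-2}\rceil$ times. This contradicts the fact that the walk has $\tau$ steps. ∎

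## 7 Finding the Point

Theorem 1.1 has an algorithmic form. We work in the real RAM model and assume that the pieces are compact. We also assume two constant-time primitives. The first tests whether a point lies in a member of the family. The second finds the least common point of a bounded number of members, or reports that they do not intersect. Both are available, for instance, when the pieces are polytopes of bounded complexity.

**Theorem 7.1** *Fix $d$, $k$ and $0<\varepsilon\le1$. Under these assumptions, there is a randomized algorithm that takes a family $\mathcal F$ of $n\ge2$ $k$-unions and runs in expected time $O(n\log n)$. With probability at least $2/3$, it returns either a subfamily of bounded size with no common point, or a point that lies in $F^\varepsilon$ for every $F\in\mathcal F$.*

*Proof* Let $\theta$ be the constant $\theta_d$ of Sect. 3 for the parameter $\varepsilon/4$. Put $\eta=\theta/6$ and $R=\lceil(\log n)/\eta\rceil$, and take $N$ from Lemma 2.1. Give each member weight $1$.

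In each round, draw $N$ members independently, with probabilities proportional to their weights. If they do not intersect, return them. Otherwise let $x$ be their least common point. If the members that miss $x$ carry at most an $\eta$-fraction of the weight, record $x$ and double their weights. Stop when $R$ points have been recorded. By Lemma 2.1, the expected number of rounds is at most $2R$, and each takes $O(n)$ time.

If $F$ misses $t$ of the recorded points, then $2^t\le n(1+\eta)^R$, so $t\le3\eta R$. The uniform measure $\mu$ on the recorded points thus satisfies $\mu(F)\ge1-\theta/2$ for every $F\in\mathcal F$.

For the analysis, place between each nonempty piece $K$ and $K^{\varepsilon/4}$ a polytope defined by a bounded number of inequalities. Such a polytope exists because, by John's theorem and affine invariance, we may assume that $K$ lies between concentric balls of radii $1$ and $d$ in its affine hull. Unions of $k$ such polytopes form a range space of bounded VC-dimension. Draw a sample $X$ of sufficiently large constant size from $\mu$. With probability at least $2/3$, the union associated with each $F$ contains at least a $(1-\theta)$-fraction of $X$.

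By Lemma 3.4, there is a point $q$ that lies in $\bigcup_i(\operatorname{conv}S_i)^{\varepsilon/4}$ whenever $S_1,\dots,S_k\subseteq X$ cover at least a $(1-\theta)$-fraction of $X$. We find it in constant time by trying every choice of one index $i$ for each such tuple and solving a linear program. Since $(K^{\varepsilon/4})^{\varepsilon/4}\subseteq K^\varepsilon$, the point $q$ lies in every $F^\varepsilon$. ∎

The parameters $d$, $k$ and $\varepsilon$ affect only the constant factor in the running time, although that factor is very large. Without enlargement such a bound is unlikely, since piercing unit squares by $k$ points is already W[1]-hard with respect to $k$ [17].

## Appendix A: Lemma 2.1

*Proof* Suppose that the sampled members have a least common point $x$. Choose from each member a piece that contains $x$. Then $x$ is the least point of the intersection of these pieces, and hence of some $d$ of them, repetitions allowed.

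There are at most $(kN)^d$ ways to specify $d$ positions in the sample and a piece at each position. Fix one of them, and condition on the members drawn at these positions. This determines the candidate point, if there is one. If the members that miss it have measure more than $\eta$, then all the remaining draws contain it with probability at most $(1-\eta)^{N-d}$. The probability in the lemma is therefore at most $(kN)^d(1-\eta)^{N-d}$. This is at most $1/2$ when $c$ is large enough. ∎

## Appendix B: Lemmas 2.2 and 2.3

*Proof of Lemma 2.2* Let $n=\dim K$. The case $n=0$ is trivial. Otherwise let $v_0,\dots,v_n\in K$ span a simplex of maximum $n$-dimensional volume. Every point of $K$ has all barycentric coordinates at most $1$ with respect to this simplex, since otherwise exchanging a vertex would increase the volume.

The points of the affine hull whose barycentric coordinates are all at most $1$ form a simplex $\Sigma$, with vertices
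$$v_i+\sum_{j\ne i}(v_j-v_i),\qquad i=0,\dots,n.$$
These vertices lie in $K+n(K-K)\subseteq K+d(K-K)$. ∎

*Proof of Lemma 2.3* Write the dependence as $\sum_it_i(p_i,1)=0$ with $\sum_i|t_i|=1$. Let $\sigma_i=1$ if $t_i\ge0$, and $\sigma_i=-1$ otherwise. Expressing each $p_i$ as a convex combination of the vertices $v$ of $P_i$, we obtain a nonnegative solution of
$$\sum_{i,v}\sigma_i\,\alpha_{i,v}\,(v,1)=0,\qquad\sum_{i,v}\alpha_{i,v}=1.$$
These are $d+2$ linear equations, so they have a nonnegative solution with at most $d+2$ nonzero entries.

Choose an index $i$ with the largest number of nonzero entries $\alpha_{i,v}$. If it has at least two, the other indices have at most $d$ in total. If it has one, they have at most $r\le d$ in total. The point
$$p=\frac{\sum_v\alpha_{i,v}v}{\sum_v\alpha_{i,v}}$$
lies in $P_i$. The first equation expresses $(p,1)$ as a linear combination of at most $d$ vectors $(v,1)$ that come from the other polytopes. Hence $p$ lies in the affine hull of those vertices. ∎
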